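# Contraction rates for interacting diffusions beyond exponentially weak interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exponential contractivity of systems of $n$ interacting diffusions in the $\ell^1$ Kantorovich distance, with constants independent of $n$. Componentwise reflection coupling gives such bounds only if the interaction is weaker than the contraction rate $c$ of one component, and $c$ is exponentially small for deep wells. We show that interactions of order $\sqrt c$ are admissible, up to polynomial factors. For Langevin components with a superquadratic potential $\beta U$ on $\mathbb R^k$, we remove the exponential restriction altogether: strength $\beta^{-2k-10}$ is admissible, and the rate is within a polynomial factor of the spectral gap of one component. The interaction graph is arbitrary, and the system need not be reversible.

## 1 Introduction

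Let $B^1,\dots,B^n$ be independent Brownian motions in $\mathbb R^{d_1},\dots,\mathbb R^{d_n}$, and let $X=(X^1,\dots,X^n)$ solve
$$dX^i_t=\big(b^i_0(X^i_t)+\gamma^i(X_t)\big)\,dt+dB^i_t,\qquad i=1,\dots,n. \tag{1}$$
The drifts $b_0^i$ are locally Lipschitz and the interaction $\gamma$ is Lipschitz. We write $p_t$ for the transition kernels, and $W$ for the Kantorovich distance based on $d(x,y)=\sum_i|x^i-y^i|$. Our subject is the estimate
$$W(\mu p_t,\nu p_t)\le A\,e^{-\bar ct}\,W(\mu,\nu)\qquad\text{for all }\mu,\nu\text{ and }t\ge0, \tag{2}$$
with $A$ and $\bar c>0$ independent of $n$.

Eberle [4] proved (2) for drifts that contract only at large distances, using the reflection coupling of [9] and explicit concave distance functions. His theorem on product spaces [4, Theorem 7, Corollaries 8 and 9] extends his one-component theorem to weakly interacting systems. If the wells of a component are separated by a barrier of height $h$, it requires an interaction of order $e^{-2h}$. For mean-field systems, Liu, Wu and Zhang [10] chose a better distance function, which leads to the order $e^{-h}$. We know of no bound of the form (2) for general systems (1) that goes beyond this order.

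Other recent work strengthens the distance to $W_p$ with $p>1$. Monmarché [12, 13] does this at high diffusivity or under a spectral criterion. Lu [11] does it at every temperature for Langevin diffusions that are dissipative beyond a fixed distance, but for a product of $n$ double wells this distance grows like $\sqrt n$. For reversible spin systems, Bauerschmidt and Bodineau [1] obtain logarithmic Sobolev inequalities under a condition that does not involve the depth of the wells. For compact spins on $\mathbb Z^d$ with finite range interaction, such inequalities are closely tied to uniform ergodicity [15]. These results do not give (2) on general graphs or for non-reversible interactions.

The coupling proofs charge the interaction at every moment as if the affected component were on top of a barrier. We estimate the *time integral* of its sensitivity instead. Two examples show what is gained.

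**Example 1 (General components).** Suppose that each $b^i_0$ expands distances at rate at most $L/2$ and contracts distances greater than $R$ at rate $K/2$. Up to polynomial factors, [4] allows pair interactions of strength $e^{-LR^2/4}$. Theorem 1 allows $e^{-LR^2/16}$. It needs no gradient structure, and its constants do not depend on the dimensions $d_i$.

**Example 2 (Double wells).** Let $U(x)=(x^2-1)^2$ and
$$dX^i_t=-\tfrac\beta2U'(X^i_t)\,dt-\sum_jJ_{ij}(X^i_t-X^j_t)\,dt+dB^i_t,$$
where all row and column sums of $(|J_{ij}|)$ are at most $\alpha$. For large $\beta$, the estimate (2) holds for $\alpha$ up to the following orders.

| Result | Interaction graph | Admissible $\alpha$ |
|---|---|---|
| Eberle [4] | arbitrary | $e^{-2\beta+O(\log\beta)}$ |
| Liu, Wu, Zhang [10] | mean field | $e^{-\beta+O(\log\beta)}$ |
| Theorem 1 | arbitrary | $e^{-\beta/2+O(\log\beta)}$ |
| Theorem 2 | arbitrary | $\beta^{-12}/2$ |

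For $\alpha=1$, (2) fails in the mean-field case; see Section 3.2.

Our couplings modify one component at a time. For a fixed index $i$, let $x[z]$ denote the configuration $x$ with $x^i$ replaced by $z$. We run a second copy $Y^i$ of the $i$-th component and compare $X$ with $X[Y^i]$. The latter process does not solve (1), and the error is a time integral of gradients of the semigroup. For Theorem 1 we bound this integral by a quadratic variation. For Theorem 2 we iterate the comparison, in the spirit of the Dobrushin-type expansions for particle systems [8, Chapter I].

Sections 2 and 3 contain the results for general and for Langevin components. Theorem 1 is proved in Section 4, and Theorem 2 in Sections 5 to 7.

## 2 Main result for general components

### 2.1 Setup

We assume that there are continuous functions $\kappa_i$ on $(0,\infty)$ and constants $L,R\ge0$, $K>0$ such that
$$(x-y)\cdot(b^i_0(x)-b^i_0(y))\le-\tfrac12\kappa_i(|x-y|)\,|x-y|^2,\qquad \kappa_i\ge-L,\qquad\kappa_i\ge K\text{ on }[R,\infty). \tag{3}$$
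Following [4], let $\varphi_i(r)=\exp(-\frac14\int_0^rs\kappa_i(s)^-ds)$, $\Phi_i(r)=\int_0^r\varphi_i$, and
$$R_0^i=\inf\{s\ge0:\kappa_i\ge0\text{ on }(s,\infty)\},\qquad R_1^i=\inf\{s\ge R_0^i:\ s(s-R^i_0)\kappa_i\ge8\text{ on }(s,\infty)\}.$$
Define $c_i$ by $1/c_i=\int_0^{R_1^i}\Phi_i/\varphi_i$. In [4, Section 4], Eberle constructs an increasing concave function $f_i$, with $f_i'$ absolutely continuous, such that
$$\Phi_i/2\le f_i\le\Phi_i,\qquad 2f_i''(r)-\tfrac12r\kappa_i(r)f_i'(r)\le-c_if_i(r)\quad\text{for a.e. }r. \tag{4}$$
He deduces (2) if $\gamma$ has a Lipschitz constant $\lambda<\min_ic_i\varphi_i(R_0^i)/2$ with respect to $d$.

Put
$$D=(R^2+K^{-1})^{1/2},\qquad H=1+LD^2,$$
and fix any $c$ with $0<c\le\min(c_1,\dots,c_n,(2D)^{-2})$. Since $R_1^i\le R+\sqrt{8/K}\le3D$ and $\varphi_i\ge e^{-LR^2/8}$, one possible choice is $c=e^{-LR^2/8}/(5D^2)$.

### 2.2 Contractivity up to the square root of the rate

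We allow $\gamma=\gamma_0+\gamma_1$, where
$$\sum_j|\gamma_0^j(x)-\gamma_0^j(y)|\le\lambda_0\,d(x,y), \tag{5}$$
$$|\gamma_1^j(x)-\gamma_1^j(y)|\le\sum_ia_{ji}|x^i-y^i|,\qquad a_{ji}\ge0,\qquad\max_i\sum_ja_{ji}\le\lambda_1. \tag{6}$$
Condition (5) is the one in [4, Corollary 8]. Condition (6) is stronger, but it holds for all the pair interactions considered in [4].

**Theorem 1 (General components).** *There is a universal constant $C$ with the following property. If (3), (5) and (6) hold and*
$$\frac{\lambda_0}{c}+\frac{\lambda_1D}{\sqrt c}\le\frac1{C\,H^{3/2}}, \tag{7}$$
*then for all $t\ge0$ and all probability measures $\mu,\nu$,*
$$W(\mu p_t,\nu p_t)\le110\sqrt H\,e^{-ct/2}\,W(\mu,\nu).$$

**Remark.** The new term in (7) is the second one; the first has the order reached in [10]. The theorem improves on [4] when the barrier $\log(1/\varphi_i(R^i_0))$ is large compared with $1+\log H$. It gives up a factor 2 in the rate, and it needs $\kappa_i$ to be bounded below. We do not know whether the power $\sqrt c$ is optimal in this generality.

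## 3 Main results for Langevin components

### 3.1 Contractivity for polynomially weak interaction

Now let $d_i=k$ and $b_0^i=-\frac\beta2\nabla U$ for all $i$. We assume that $U\in C^2(\mathbb R^k)$ and that, for some $L,K,R,q>0$,
$$\nabla^2U\ge-L,\qquad\nabla^2U(z)\ge K\ \text{ for }|z|\ge R,\qquad z\cdot\nabla U(z)\ge K|z|^{2+q}-L. \tag{8}$$
Nothing is assumed about the number, depth or degeneracy of the wells. The interaction satisfies
$$|\gamma^j(x)-\gamma^j(y)|\le\sum_ia_{ji}|x^i-y^i|,\qquad\sum_ia_{ji}\le\lambda,\qquad\sum_ia_{ij}\le\lambda,\qquad|\gamma^j(0)|\le\lambda \tag{9}$$
for every $j$, with $a_{ji}\ge0$.

By (8), condition (3) holds with the constants $\beta L$, $4R(K+L)/K$ and $\beta K/2$. Let $c_\beta$ be the largest corresponding value of $c$ in Section 2.1. Let $g_\beta$ be the spectral gap of $\frac12\Delta-\frac\beta2\nabla U\cdot\nabla$.

**Theorem 2 (Langevin components).** *Assume (8). There are constants $\beta_0$ and $C$, depending only on $U$, with the following property. If $\beta\ge\beta_0$ and (9) holds with*
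$$\lambda\le\beta^{-2k-10},$$
*then for all $n$, all $t\ge0$ and all probability measures $\mu,\nu$,*
$$W(\mu p_t,\nu p_t)\le C\sqrt\beta\,e^{-\bar ct}\,W(\mu,\nu),\qquad\bar c=\frac12\max\Big(c_\beta,\ \frac{g_\beta\wedge\beta}{C\beta}\Big).$$

### 3.2 Pair interactions and sharpness

**Corollary 3 (Pair interactions on arbitrary graphs).** *Assume (8), and let $\gamma^i(x)=-\sum_jJ_{ij}\nabla\Psi(x^i-x^j)$ with $\Psi\in C^2(\mathbb R^k)$. Suppose that all row and column sums of $(|J_{ij}|)$ are at most $\alpha$. Then the conclusion of Theorem 2 holds for $\beta\ge\beta_0$ whenever*
$$\alpha\,\big(2\sup\|\nabla^2\Psi\|+|\nabla\Psi(0)|\big)\le\beta^{-2k-10}.$$

This follows by taking $a_{ij}=\sup\|\nabla^2\Psi\|\,(|J_{ij}|+\delta_{ij}\sum_l|J_{il}|)$. Mean-field and nearest neighbour interactions are included, and $J$ need not be symmetric.

Both the rate and the admissible interaction are optimal up to powers of $\beta$.

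*The rate.* For $\gamma=0$, (2) gives $L^2$ decay at rate $\bar c$ for centred Lipschitz functions of one component. Hence $\bar c\le g_\beta$ by the spectral theorem. Testing with a linear function shows that $g_\beta$ grows at most polynomially.

*The interaction.* Take $J_{ij}=1/n$ in Example 2. The measure $\pi_m\propto\exp(-\beta U(z)-(z-m)^2)\,dz$ is stationary for the McKean–Vlasov limit if its mean is $m$. This mean is odd and sublinear in $m$. Its derivative at $0$ is $2\operatorname{Var}(\pi_0)$, which tends to $2$ as $\beta\to\infty$. So for large $\beta$ there are stationary measures $\pi_{\pm m}$ with $m>0$; this is the phase transition of [3]. By propagation of chaos,
$$\liminf_{n\to\infty}n^{-1}W(\pi_m^{\otimes n}p_t,\pi_{-m}^{\otimes n}p_t)\ge2m\qquad\text{for every }t,$$
which rules out (2).

We make no claim that the exponent $2k+10$ is optimal.

## 4 Proofs for general components

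Let $F$ be a smooth Lipschitz function of $x=(x^1,\dots,x^n)$, and put
$$u_t=p_tF,\qquad\Lambda(t)=\max_i\sup_x|\nabla_iu_t(x)|.$$
By interior parabolic regularity, $u$ is a classical solution of the backward equation for $t>0$. The number $\Lambda(t)$ is the Lipschitz constant of $u_t$ with respect to $d$. By Kantorovich duality, (2) follows once $\Lambda(t)\le Ae^{-\bar ct}\Lambda(0)$ for all such $F$. Synchronous coupling gives
$$\Lambda(t+s)\le e^{(L/2+\lambda_0+\lambda_1)s}\Lambda(t). \tag{10}$$
Both theorems will be reduced to the following criterion.

**Lemma 4.** *Let $A\ge1$, $c>0$ and $T=2c^{-1}\log(4A)$. For $t>0$ put $S=t\wedge T$ and $\Lambda_*=\sup_{[t-S,t]}\Lambda$. If*
$$\Lambda(t)\le Ae^{-cS}\Lambda(t-S)+\frac{\Lambda_*}{16A}\qquad\text{for all }t>0, \tag{11}$$
*then $\Lambda(t)\le2Ae^{-ct/2}\Lambda(0)$.*

*Proof.* Fix $t_1$, and let $m=\sup_{t\le t_1}e^{ct/2}\Lambda(t)$. It is finite by (10). Since $e^{cT/2}=4A$, (11) gives $m\le\max(A\Lambda(0),m/4)+m/4$. ∎

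In the rest of this section, $C$ denotes universal constants. Given a solution $X$ of (1) and an index $i$, let
$$dY^i=\big(b_0^i(Y^i)+\gamma^i(X)\big)\,ds+d\tilde B^i,\qquad Y=X[Y^i],\qquad r=|X^i-Y^i|.$$
We use two choices of the Brownian motion $\tilde B^i$.

* *Reflection.* Here $d\tilde B^i=(I-2ee^\top)dB^i$ with $e=(X^i-Y^i)/r$ until $r$ hits $0$, and $Y^i=X^i$ afterwards.
* *Resampling.* Here $d\tilde B^i=(I-ee^\top)dB^i+e\,dB'$. The unit vector $e_s$ is a measurable function of $(s,X_s)$, and $B'$ is an independent real Brownian motion.

In both cases the interaction cancels in $X^i-Y^i$, and $Y$ solves (1) with the additional drift $\delta=\gamma(X)-\gamma(Y)$.

**Lemma 5.** *Let $\ell=D/\sqrt H$. For both choices, $\mathbb Er_s^4\le C(D+r_0)^4$. For reflection, moreover,*
$$\mathbb Er_s\le55\sqrt H\,e^{-cs}r_0\quad\text{for }s\ge0,\qquad\mathbb Er_s\le2r_0\quad\text{for }s\le\ell^2, \tag{12}$$
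$$\mathbb E\big[(D+r_{\ell^2})^2;\ r_{\ell^2}>0\big]\le CD^2r_0/\ell\qquad\text{if }r_0\le\ell. \tag{13}$$

*Proof.* The diffusion matrix of $X^i-Y^i$ has trace at most $4$. So the drift of $(r-D)_+^4$ is at most
$$-2K(r-D)_+^4+24(r-D)_+^2\le-K(r-D)_+^4+144/K.$$
This proves the first claim.

For reflection, $dr\le-\frac12r\kappa_i(r)\,ds+2\,dw$ before the coupling time, where $w$ is a real Brownian motion. By (4), $\mathbb Ef_i(r_s)\le e^{-cs}r_0$. Also $f_i(r)\ge(r\wedge\ell)/3$, because $L\ell^2\le1$.

Choose a convex $C^2$ function $\psi$ with $\psi=0$ on $[0,D]$, $\psi'=1$ on $[2D,\infty)$ and $\psi''\le2/D$. The drift of $\psi(r)$ is at most $-\frac K2\psi(r)+\frac{12}{D\ell}f_i(r)$. Since $c\le K/4$ and $K^{-1}\le D^2$, we get
$$\mathbb E\psi(r_s)\le(1+48D/\ell)\,e^{-cs}r_0.$$
The first bound in (12) now follows from $r\le\psi(r)+6(D/\ell)f_i(r)$.

Finally, $e^{-Ls/2}r_s$ is dominated by the martingale $r_0+2\int_0^se^{-Ls'/2}dw_{s'}$, stopped at $0$. This gives the second bound in (12). The martingale is a Brownian motion with a deterministic clock, whose value at $s=\ell^2$ lies between $4\ell^2/e$ and $4\ell^2$. The reflection principle gives $\mathbb P(r_{\ell^2}>0)\le Cr_0/\ell$ and $\mathbb Er_{\ell^2}^2\le Cr_0(r_0+\ell)$. These imply (13). ∎

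Take $A=55\sqrt H$. Let $T,t,S,\Lambda_*$ be as in Lemma 4, and put $v_s=u_{t-s}$. Since $D^2\le T\le CH/c$, condition (7) with a large enough constant implies
$$\lambda_0T\le1,\qquad(\lambda_0+\lambda_1)^2D^2T\le4. \tag{14}$$
By Itô's formula, the process $\xi_s=v_s(X_s)-v_s(Y_s)$ satisfies
$$d\xi=-\delta\cdot\nabla v(Y)\,ds+d(\text{martingale}),\qquad|\xi|\le\Lambda_*r. \tag{15}$$
By (5) and (6),
$$|\delta\cdot\nabla v(Y)|\le r\Big(\lambda_0\Lambda_*+\sum_ja_{ji}|\nabla_jv(Y)|\Big),\qquad|\delta|\le(\lambda_0+\lambda_1)r. \tag{16}$$

For a path $y$ starting at time $s$, write $I_j(y)=\int_s^S|\nabla_jv_{s'}(y_{s'})|^2ds'$. Let $\mathcal I$ be the supremum of $\mathbb EI_j(X)$ over $j$, over $s\le S$ and over the starting point $X_s$. Trivially $\mathcal I\le S\Lambda_*^2$. The next lemma removes the factor $S$.

**Lemma 6.** *Under (14), $\mathcal I\le CD^2\Lambda_*^2$. For either coupling, started at time $s$ from a given distance $r_s$,*
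$$\mathbb EI_j(Y)\le C\,\mathcal I\,(D+r_s)^2/D^2. \tag{17}$$

*Proof.* We may assume $\mathcal I>0$. The Markov property gives $\mathbb EI_j(X)^m\le m!\,\mathcal I^m$, and hence $\mathbb E\exp(I_j(X)/(2\mathcal I))\le2$ (Khasminskii's lemma).

The law of a Brownian motion with adapted drift $\delta$ has relative entropy at most $\frac12\mathbb E\int|\delta|^2$ with respect to Wiener measure [7]. The same bound therefore holds for the law of $Y$ relative to the solution of (1) with the same starting point. The entropy inequality gives
$$\mathbb EI_j(Y)\le\mathcal I\Big(2\log2+\mathbb E\int_s^S|\delta|^2\Big).$$
Now (17) follows from (14), (16) and Lemma 5.

To bound $\mathcal I$, start from $Y_s=X_s$ and resample in a direction $e$ with $\nabla_iv(X)=|\nabla_iv(X)|\,e$. The noise $e\cdot dB^i$ does not drive $Y$. Its coefficient in $d\xi$ is therefore $|\nabla_iv(X)|$, so the quadratic variation of $\xi$ is at least $I_i(X)$. Apply Itô's formula to $\xi^2$, and then use (14)–(17), Lemma 5 and the Cauchy–Schwarz inequality:
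$$\mathbb EI_i(X)\le\Lambda_*^2\,\mathbb Er_S^2+2\Lambda_*\,\mathbb E\int_s^Sr^2\Big(\lambda_0\Lambda_*+\sum_ja_{ji}|\nabla_jv(Y)|\Big)\le CD^2\Lambda_*^2+C\lambda_1D^2\sqrt T\,\Lambda_*\sqrt{\mathcal I}.$$
Thus $\mathcal I\le CD^2\Lambda_*^2+CD\Lambda_*\sqrt{\mathcal I}$. Since $\mathcal I$ is finite, the claim follows. ∎

**Proof of Theorem 1.** Let $x$ and $y$ differ only in component $i$, at distance $r_0\le\ell$, and use reflection. By (12), (15) and (16),
$$|u_t(x)-u_t(y)|\le Ae^{-cS}\Lambda(t-S)\,r_0+\frac{A\lambda_0}c\Lambda_*r_0+\sum_ja_{ji}\,\mathbb E\int_0^Sr_s|\nabla_jv_s(Y_s)|\,ds.$$
The times $s\le\ell^2$ contribute at most $2\ell^2\Lambda_*r_0$ to the last expectation.

For the later times, condition on the past at time $\ell^2$. The contribution vanishes if $r_{\ell^2}=0$. Otherwise it is at most $C\sqrt T\Lambda_*(D+r_{\ell^2})^2$, by the Cauchy–Schwarz inequality and Lemmas 5 and 6. Using (13) and $\ell^2\le D\sqrt T$, we obtain
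$$\Lambda(t)\le Ae^{-cS}\Lambda(t-S)+C\sqrt H\big(\lambda_0/c+\lambda_1D\sqrt T\big)\Lambda_*.$$
Since $T\le CH/c$, condition (7) with a large enough constant gives (11). Lemma 4 completes the proof. ∎

## 5 Estimates for one Langevin component

From now on we assume (8) and (9) with $\lambda=\beta^{-2k-10}$. Constants $C$ depend only on $U$, and $\beta$ is large.

We replace $X_t$ by $X_{t/\beta}$ and keep the notation $p_t$. The new interaction $\gamma/\beta$, again called $\gamma$, still satisfies (9), and (10) holds with the constant $L$ from (8). A free component $Z$ now has generator
$$\mathcal L=\frac1{2\beta}\Delta-\frac12\nabla U\cdot\nabla.$$
We denote its semigroup by $P_t$, its transition density by $P_t(x,z)$, and its reversible probability measure by $\pi$. We write $\|\phi\|$ for the supremum norm, and set
$$G_\tau\phi(x)=\int|\nabla_xP_\tau(x,z)|\,\phi(z)\,dz,\qquad\omega(\tau)=\min(\tau^{-1/2},\tau^{-1}).$$
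Large values of the components will be controlled by
$$|z|\le\beta+\varepsilon V(z),\qquad\text{where }V(z)=e^{\beta|z|^2},\quad\varepsilon=e^{-\beta^3}. \tag{18}$$
We put $V_l(x)=V(x^l)$.

### 5.1 Moments and smoothing

**Lemma 7.** *Let $\vartheta\ge1$ and $t_0>0$. For each $l$ there is a probability vector $w$ such that, with $C=C(U,\vartheta,t_0)$,*
$$p_tV_l^\vartheta\le e^{C\beta}\sum_mw_mV_m^\vartheta\quad(t\ge0),\qquad p_tV_l^\vartheta\le e^{C\beta}\quad(t\ge t_0).$$
*The case $n=1$, $\gamma=0$ gives the same bounds for $P_t$.*

*Proof.* Let $w$ be the $l$-th row of the matrix $\sum_{j\ge0}(a/2)^j$, normalized to have sum one. Then $w_l\ge1/2$ and $\sum_jw_ja_{jm}\le2w_m$. Observe that
$$|x^j||x^m|V_j^\vartheta\le|x^j|^2V_j^\vartheta+|x^m|^2V_m^\vartheta.$$
By (8) and (9), the generator applied to $\sum_mw_mV_m^\vartheta$ is therefore at most
$$\beta\sum_mw_mV_m^\vartheta\big(C(1+|x^m|^2)-K|x^m|^{2+q}\big)\le e^{C\beta}-\frac\beta C\sum_mw_mV_m^\vartheta\Big(\frac{\log V_m^\vartheta}\beta\Big)^{1+q/2}.$$
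Put $y(t)=\beta^{-1}\log\mathbb E\sum_mw_mV_m^\vartheta(X_t)$. Localization and Jensen's inequality give $y'\le-y^{1+q/2}/C$, in integrated form, as long as $y\ge C$. Hence $y(t)\le\max(y(0),C)$ for all $t$, and $y(t)\le C$ for $t\ge t_0$. ∎

We record three consequences of standard results.

*Gradient kernel.* Bismut's formula [5] states that $\nabla P_\tau\phi=\mathbb E[\phi(Z_\tau)\mathcal M]$, where
$$\mathcal M=\frac{\sqrt\beta}{\tau\wedge1}\int_0^{\tau\wedge1}\mathcal J_s^\top dB_s$$
and $\mathcal J_s$ is the Jacobian of the flow. Since $\|\mathcal J_s\|\le e^{Ls/2}$, each coordinate of $\mathcal M$ is subgaussian with variance parameter $C\beta/(\tau\wedge1)$. For $\phi\ge0$ we have $G_\tau\phi\le\mathbb E[\phi(Z_\tau)|\mathcal M|]$. Splitting according to the size of $\mathcal M$ gives
$$G_\tau\phi\le C\Big(\frac\beta{\tau\wedge1}\Big)^{1/2}\Big(Q\,P_\tau\phi+e^{-Q^2}(P_\tau\phi^2)^{1/2}\Big)\qquad\text{for all }Q\ge1. \tag{19}$$

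*Ultracontractivity.* For $t=1/32$, Wang's Harnack inequality [16] gives $(P_t\phi(x))^2\le e^{C\beta|x-y|^2}P_t\phi^2(y)$. By Lemma 7, a centred ball of radius $C$ has $\pi$-measure at least $1/2$. Integrating in $y$ over this ball gives $|P_t\phi(x)|\le e^{C\beta(1+|x|^2)}\|\phi\|_{L^2(\pi)}$. Applying $P_t$ again and using Lemma 7, we get $\|P_{1/16}\|_{L^2(\pi)\to L^\infty}\le e^{C\beta}$. By self-adjointness, $P_\zeta$ is holomorphic in the right half-plane, and
$$\|P_\zeta\|_{L^1(\pi)\to L^\infty}\le e^{C\beta}\qquad\text{for }\operatorname{Re}\zeta\ge1/8. \tag{20}$$

*Contractivity.* From now on let $c=2\bar c/\beta$, with $\bar c$ as in Theorem 2. Then $e^{-C\beta}\le c\le1$ and
$$\operatorname{Lip}(P_t\phi)\le C\sqrt\beta\,e^{-ct}\operatorname{Lip}(\phi). \tag{21}$$
Indeed, for the rate $c_\beta/\beta$ this is (12). For the other rate, let $g=(g_\beta/\beta)\wedge1$. By (20), $P_s$ multiplies oscillations by at most $\min(1,e^{C\beta-gs})\le e^{1-gs/(C\beta)}$. Moreover, $\operatorname{osc}(P_1\phi)\le C\operatorname{Lip}(\phi)$ by Lemma 7, and $\operatorname{Lip}(P_1\phi)\le C\sqrt\beta\operatorname{osc}(\phi)$ by (19). This proves (21) for $t\ge2$. For $t\le2$ it follows from (10).

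We will apply Lemma 4 with $A=C_1\sqrt\beta$. The constant $C_1$ is chosen in Section 7 and depends only on $L$ and the constant in (21). Then $1\le T\le e^{C\beta}$. Since $\omega$ is decreasing and $\omega(\tau/2)\le2\omega(\tau)$, we have, for $0<\tau\le T$,
$$\int_0^T\omega\le C\beta,\qquad(\omega*\omega)(\tau)\le C\beta\,\omega(\tau),\qquad(\tau\wedge1)^{-1/2}\le e^{C\beta}\omega(\tau). \tag{22}$$

### 5.2 Averaged gradient bounds

The supremum of $G_\tau1$ can remain large for an exponentially long time. We now show that its average along the process decays like $1/\tau$, with a polynomial constant. A finite-state analogue is the insensitivity of Markov chains to relative perturbations of their rates [14].

Fix $x\in\mathbb R^k$. For $s\ge1$, define the measure
$$\nu_s=\pi+\frac1s\int_0^\infty e^{-r/s}\,\delta_xP_{2+r}\,dr.$$
It has mass $2$, and
$$\nu_sP_t\le e^{t/s}\nu_s,\qquad s\nu_s\le\sigma\nu_\sigma\quad\text{for }s\le\sigma. \tag{23}$$

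**Lemma 8.** *For bounded $\phi\ge0$, $s\ge1$ and $\tau>0$, uniformly in $x$,*
$$P_{2+s}\phi(x)\le C\beta\,\nu_s(\phi),\qquad\nu_s(P_\tau\phi)\le C\beta\,\nu_{s+\tau}(\phi), \tag{24}$$
$$\nu_s(G_\tau\phi)\le C\beta^{k+1}\,\frac{s+\tau}s\,\omega(\tau)\,\big(\nu_{s+\tau}(\phi)+\varepsilon\|\phi\|\big). \tag{25}$$

*Proof. Step 1: time derivatives.* We claim that
$$\|\mathcal LP_\tau\|_{L^1(\nu_\sigma)\to L^1(\nu_\sigma)}\le C\beta/\tau\qquad\text{for }\sigma\ge1,\ \tfrac14\le\tau\le\sigma. \tag{26}$$
By (20) and $\nu_\sigma\ge\pi$, the norm of $P_\zeta$ on $L^1(\nu_\sigma)$ is at most $e^{C\beta}$ for $|\zeta-\tau|\le\tau/2$. Its Taylor polynomial at $\tau$ of a suitable degree $m\le C\beta$ therefore approximates it to within $1$ on $[3\tau/4,5\tau/4]$. By (23), this polynomial has norm at most $1+e^{5/4}$ on that interval. Bernstein's inequality bounds its derivative at the midpoint by $Cm/\tau$. This derivative is $\mathcal LP_\tau$.

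*Step 2: proof of (24).* Let $f(r)=P_{2+r}\phi(x)$. For $r\ge s/2$ we have $|f'(r)|\le P_{2+r-s/2}|\mathcal LP_{s/2}\phi|(x)$. Hence, by (26),
$$f(s)\le\frac2s\int_{s/2}^sf+\int_{s/2}^s|f'|\le2e\,\nu_s(\phi)+es\,\nu_s(|\mathcal LP_{s/2}\phi|)\le C\beta\,\nu_s(\phi).$$
For $\tau\le2s$, the second bound in (24) follows from (23). For $\tau>2s$, the first bound gives $\delta_xP_{2+\tau+r}\le C\beta e^{r/\tau}\nu_\tau$. Integrate this against $s^{-1}e^{-r/s}dr$, and use $\nu_\tau\le2\nu_{s+\tau}$.

*Step 3: the gradient on the ball $\mathcal B=\{|z|\le R\}$.* Let $\nu=\nu_\sigma$ and $1\le r\le\sigma$. Put $\phi_r=P_r\phi$, where $\phi$ is now bounded and of arbitrary sign, and let $E=\beta r^{-1}\nu(|\phi|)$.

Take a convex $\Theta\in C^2(\mathbb R)$ with $\Theta(0)=\Theta'(0)=0$ and $\int\Theta''\le1$. Then $0\le\Theta(y)\le|y|$ and $|\Theta'|\le1$. Differentiating $\nu P_t(\Theta(\phi_r))\le e^{t/\sigma}\nu(\Theta(\phi_r))$ at $t=0$, and using (23) and (26), gives
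$$\frac1{2\beta}\nu\big(\Theta''(\phi_r)|\nabla\phi_r|^2\big)\le\frac1\sigma\nu(|\phi_r|)+\nu(|\mathcal L\phi_r|)\le CE.$$
Letting $\Theta''$ increase to a normalized indicator function, we find
$$\nu\big(|\nabla\phi_r|^2;\ |\phi_r-m|<\rho\big)\le C\beta\rho E\qquad\text{for all }m\in\mathbb R,\ \rho>0. \tag{27}$$

By reversibility and (20), $d\nu/d\pi=P_1h$ for a function $h$ with $1\le h\le e^{C\beta}$. Then (19) with $Q^2=C\beta$ gives $|\nabla\log P_1h|\le C\beta$. Consequently, on any cube $\mathcal Q$ of side $1/\beta$ that meets $\mathcal B$, the Lebesgue density of $\nu$ lies between some $w>0$ and $Cw$.

On this cube we use the truncation argument of Boccardo and Gallouët [2]. Rescale $\mathcal Q$ to the unit cube, and let $v$ be the rescaled function $\phi_r$ minus a median. By (27),
$$\int_{\{|v|<\rho\}}|\nabla v|^2\le\rho E'\quad\text{for all }\rho>0,\qquad E'=C\beta^{k-1}E/w.$$
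Apply the Sobolev–Poincaré inequality, with some exponent $p=p(k)>2$, to $v$ truncated at $\pm\rho$. It gives $|\{|v|\ge\rho\}|\le C(E'/\rho)^{p/2}$. Now use the Cauchy–Schwarz inequality on $\{|v|<E'\}$ and on each set $\{2^jE'\le|v|<2^{j+1}E'\}$:
$$\int|\nabla v|\le E'+CE'\sum_{j\ge0}2^{j/2-jp/4}\le CE'.$$
In the original variables this says that $\nu(|\nabla\phi_r|;\mathcal Q)\le CE$. Since $C\beta^k$ cubes cover $\mathcal B$,
$$\nu(|\nabla\phi_r|;\mathcal B)\le C\beta^{k+1}r^{-1}\nu(|\phi|). \tag{28}$$

*Step 4: proof of (25).* For $\tau\le\max(1,4/K)$, use (19) with $Q=\beta^{3/2}$, followed by (23).

Otherwise let $\sigma=s+\tau$ and $\nu=\nu_\sigma$. The Jacobian of the flow grows at rate at most $\frac12(-K+(K+L)1_{\mathcal B}(Z_r))$. So, with $y_r=|\nabla\phi_{\tau-r}|(Z_r)$, the process
$$y_r\exp\Big(-\frac{Kr}2+\frac{K+L}2\int_0^r1_{\mathcal B}(Z_{r'})\,dr'\Big)$$
is a submartingale. By the product rule, so is $e^{-Kr/2}y_r+\frac{K+L}2\int_0^re^{-Kr'/2}1_{\mathcal B}(Z_{r'})\,y_{r'}\,dr'$. Therefore
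$$|\nabla\phi_\tau|\le e^{-K(\tau-1)/2}P_{\tau-1}|\nabla\phi_1|+C\int_1^\tau e^{-K(\tau-r)/2}P_{\tau-r}\big(1_{\mathcal B}|\nabla\phi_r|\big)\,dr.$$
By (20), $\|\phi_{1/2}\|\le e^{C\beta}\nu(|\phi|)$. Applying (19) to $|\phi_{1/2}|$ with $Q^2=C\beta$ gives $\nu(|\nabla\phi_1|)\le C\beta\nu(|\phi|)$. Integrate the last display against $\nu$, and use (23), (28) and $1/\sigma\le K/4$. The result is
$$\nu(|\nabla P_\tau\phi|)\le C\beta^{k+1}\tau^{-1}\nu(|\phi|).$$
An integral operator on $L^1$ has the same norm as the operator whose kernel is the absolute value of its own. Applying this to each of the $k$ partial derivatives gives the same bound for $G_\tau$. Finally, $\nu_s\le(\sigma/s)\nu$. ∎

### 5.3 Small adapted drifts

A component that is not being differentiated feels the others as an adapted drift. We bound this effect by the worst drift of size $M=2\beta\lambda$. For bounded continuous $\phi\ge0$, let $v_r=N_r\phi$ be the bounded solution of
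$$v_r=P_r\phi+M\int_0^rP_{r-r'}|\nabla v_{r'}|\,dr'. \tag{29}$$
By (19) and a fixed point argument, this defines a nonlinear semigroup $(N_r)$ with $N_r1=1$. By interior regularity, $\partial_rv=\mathcal Lv+M|\nabla v|$ holds classically for $r>0$. Thus $v_r$ is the expectation of $\phi$ for the diffusion with the additional drift $M\nabla v/|\nabla v|$, taken to be $0$ where $\nabla v=0$. In particular $0\le v_r\le\|\phi\|$. Using (19) on time intervals of length one, and (22), we get
$$\|\nabla v_r\|\le e^{C\beta}\omega(r)\|\phi\|\qquad\text{for }r\le T. \tag{30}$$
On $[0,3]$, the martingale in the Girsanov exponent of the additional drift has quadratic variation at most $3\beta M^2$. Under the perturbed law, the Girsanov density therefore exceeds $e$ with probability at most $\exp(-1/(24\beta M^2))\le\varepsilon$. With (24), this gives
$$N_3\phi(x)\le eP_3\phi(x)+\varepsilon\|\phi\|\le C\beta\,\nu_1(\phi)+\varepsilon\|\phi\|. \tag{31}$$

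**Lemma 9.** *If $s\ge1$ and $\sigma=s+\tau\le T+1$, then*
$$\nu_s(N_\tau\phi)\le C\beta\big(\nu_\sigma(\phi)+\varepsilon e^{C\beta}\|\phi\|\big). \tag{32}$$

*Proof.* Let $b$ denote the bracket in (32), and let $\chi=C\beta^{k+1}$ be the constant in (25). For $0<r\le\tau$, put
$$y(r)=\frac{\sigma-r}\sigma\,\nu_{\sigma-r}(|\nabla v_r|).$$
By (29), $|\nabla v_r|\le G_r\phi+M\int_0^rG_{r-r'}|\nabla v_{r'}|\,dr'$. So (22), (25) and (30) give
$$y\le\chi b\,\omega+M\chi\,\omega*y.$$
The ratio $y/\omega$ is bounded by (30), and $CM\chi\beta\le1/2$. Hence $y\le2\chi b\,\omega$ by (22). Now (24) and (29) give
$$\nu_s(v_\tau)\le C\beta\,\nu_\sigma(\phi)+C\beta M\chi b\int_0^\tau\frac\sigma{\sigma-r}\,\omega(r)\,dr.$$
The integrand is at most $\omega(r)+1/(\sigma-r)$. So the integral is at most $C\beta$, and (32) follows. ∎

## 6 Estimates on product spaces

For a function $g\ge0$ on $(\mathbb R^k)^n$, define
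$$\mathbf G^i_\tau g(x)=\mathbb E_x\int|\nabla P_\tau(x^i,z)|\,g(X_\tau[z])\,dz.$$
Here $X$ is the interacting system, its $i$-th component is replaced by $z$, and $\nabla$ acts on the first argument of $P_\tau$.

Errors from large coordinates will be measured in the seminorm
$$[g]=\sup\Big\{\int|g|\,d\eta:\ \eta\text{ a positive measure with }\max_l\int V_l\,d\eta\le1\Big\}.$$
We have $[1]\le[V_l]\le1$. If a positive kernel $\mathbf K$ satisfies $[\mathbf KV_l]\le b$ for every $l$, then $[\mathbf Kg]\le b[g]$, because $\eta\mathbf K/b$ is admissible whenever $\eta$ is. Thus Lemma 7, (19) and (22) imply, for $\tau\le T$ and $t\ge0$,
$$[p_tg]\le e^{C\beta}[g],\qquad[\mathbf G^i_\tau g]\le e^{C\beta}\omega(\tau)[g],\qquad\|p_{1+t}\,g\|\le e^{C\beta}[g]. \tag{33}$$

**Lemma 10.** *Let $1\le m\le\beta^{3/2}$. Let $i_1,\dots,i_m$ be indices, not necessarily distinct, and let $\tau_1,\dots,\tau_m>0$ have sum $r\le T$. Then*
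$$\big\|p_4\mathbf G^{i_1}_{\tau_1}\cdots\mathbf G^{i_m}_{\tau_m}1\big\|\le(C\beta^{k+3})^m\,(1+r)\prod_{l=1}^m\omega(\tau_l). \tag{34}$$

*Proof. Step 1: factorization.* Let $\mathcal S$ be a set of indices, and let $\phi_j\ge0$, $j\in\mathcal S$, be bounded and continuous. Apply Itô's formula to $\prod_{j\in\mathcal S}N_{\tau-s}\phi_j(X^j_s)$. There are no cross variations, because the Brownian motions are independent. The $j$-th factor has drift at most $(|\gamma^j(X_s)|-M)_+|\nabla N_{\tau-s}\phi_j|$. By (9) and (18),
$$|\gamma^j|\le M+\varepsilon\sum_la_{jl}V_l. \tag{35}$$
With (30) and (33), we obtain for $\tau\le T$ that
$$\mathbb E_x\prod_{j\in\mathcal S}\phi_j(X^j_\tau)\le\prod_{j\in\mathcal S}N_\tau\phi_j(x^j)+\mathcal E(x),\qquad[\mathcal E]\le\varepsilon\,|\mathcal S|\,e^{C\beta}\prod_j\|\phi_j\|. \tag{36}$$

Now take $\mathcal S=\{i_1,\dots,i_m\}$. Applied to a product function, $\mathbf G^i_\tau$ gives $G_\tau\phi_i(x^i)$ times the expectation of the remaining factors, and (36) applies to this expectation. We use this $m$ times, and use (36) once more for $p_3$. The errors are propagated by (33) and by $\|G_\tau\phi\|\le e^{C\beta}\omega(\tau)\|\phi\|$. This yields
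$$p_3\mathbf G^{i_1}_{\tau_1}\cdots\mathbf G^{i_m}_{\tau_m}1(x)\le\prod_{j\in\mathcal S}N_3\psi_j(x^j)+\mathcal E(x),\qquad[\mathcal E]\le\varepsilon e^{C\beta m}\prod_l\omega(\tau_l). \tag{37}$$
Here $\psi_j=O^j_1\cdots O^j_m1$, where $O^j_l=G_{\tau_l}$ if $i_l=j$, and $O^j_l=N_{\tau_l}$ otherwise.

*Step 2: one factor.* Put $s_l=1+\tau_1+\dots+\tau_l$, with $s_0=1$. Fix $j\in\mathcal S$, and let $m_j\ge1$ be the number of $l$ with $i_l=j$. Merge consecutive operators $N$ in $\psi_j$ by the semigroup property, and drop a final one, since $N_\tau1=1$. There remain $m_j$ operators $G$ and at most $m_j$ operators $N$.

Use the measures $\nu_s$ based at $x^j$. Apply (31), and then (25) or (32) to each remaining operator, from left to right. The additive errors are absorbed, since $\varepsilon e^{C\beta m}\le1$ for large $\beta$. We get
$$N_3\psi_j(x^j)\le(C\beta^{k+3})^{m_j}\prod_{l:\,i_l=j}\frac{s_l}{s_{l-1}}\,\omega(\tau_l).$$

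In the product over $j$, every $l$ occurs exactly once, so the ratios $s_l/s_{l-1}$ telescope to $1+r$. Finally, apply $p_1$ to (37), and bound $p_1\mathcal E$ by (33). ∎

## 7 Application to interacting Langevin diffusions

**Proof of Theorem 2.** We verify (11). If $S\le5$, it follows from (10) once $C_1$ is large. So let $S>5$, and put
$$w_r=u_{t-S+r},\qquad g^i_r=|\nabla_iw_r|\le\Lambda_*\qquad(0\le r\le S).$$

*Step 1: an initial time interval.* Two synchronously coupled solutions that initially differ only in component $i$ satisfy
$$|X^j_4-Y^j_4|\le\Gamma_{ji}|X^i_0-Y^i_0|,\qquad\Gamma=e^{2L}e^{4a}.$$
The column sums of $\Gamma$ are at most $e^{2L+4}$. By dominated convergence,
$$g^i_S\le\sum_j\Gamma_{ji}\,p_4\,g^j_{S-4}. \tag{38}$$

*Step 2: replacing one component.* Let $X$ start from $x$, and let $Z$ be an independent free component starting from $z_0$. Itô's formula for $w_{r-\tau}(X_\tau[Z_\tau])$, with the $i$-th component replaced, gives
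$$w_r(x[z_0])=\mathbb E\,P_r\big(w_0(X_r[\cdot])\big)(z_0)+\int_0^r\mathbb E\,P_\tau\theta_\tau(z_0)\,d\tau, \tag{39}$$
where, with $Y=X_\tau[z]$,
$$\theta_\tau(z)=\gamma^i(Y)\cdot\nabla_iw_{r-\tau}(Y)+\sum_{j\ne i}\big(\gamma^j(Y)-\gamma^j(X_\tau)\big)\cdot\nabla_jw_{r-\tau}(Y).$$
Put $\tilde a_{ji}=2\beta a_{ji}+M\delta_{ji}$. The column sums of $\tilde a$ are at most $4\beta\lambda$. By (9), (18) and (35),
$$|\theta_\tau(z)|\le\sum_j\tilde a_{ji}\,g^j_{r-\tau}(Y)+\varepsilon\Lambda_*\Big(V(z)+V(X^i_\tau)+\sum_la_{il}V_l(Y)\Big).$$
The process $X$ does not depend on $z_0$. We may therefore differentiate (39) at $z_0=x^i$ by differentiating the kernels $P_r$ and $P_\tau$; the bound (19) justifies this. We obtain
$$g^i_r\le h^i_r+\sum_j\tilde a_{ji}\int_0^r\mathbf G^i_\tau g^j_{r-\tau}\,d\tau+\mathcal E^i_r, \tag{40}$$
where $h^i_r$ is the norm of the gradient of the first term in (39).

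We have two bounds for $h_r^i$. The first follows from (21). For the second, subtract the constant $w_0(X_r[0])$ and use (18):
$$h^i_r\le C\sqrt\beta\,e^{-cr}\Lambda(t-S),\qquad h^i_r\le\beta\Lambda_*\,\mathbf G^i_r1+\tilde{\mathcal E}^i_r. \tag{41}$$
By (19), (22) and (33), both $[\mathcal E^i_r]$ and $[\tilde{\mathcal E}^i_r]$ are at most $\varepsilon e^{C\beta}\omega(r)\Lambda_*$.

*Step 3: iteration.* Let $r=S-4\in[1,T]$ and $m_0=\lfloor\beta^{3/2}\rfloor$. Apply (40) $m_0$ times, starting from $g^j_r$, and then apply $p_4$. Set
$$\varrho=C\beta^{k+5}\lambda=C\beta^{-k-5}$$
with a sufficiently large $C$. Four kinds of terms arise.

* The term with no factor $\tilde a$ is at most $C\sqrt\beta\,e^{-cr}\Lambda(t-S)$, by the first bound in (41).

* For $1\le m<m_0$, consider the terms with $m$ factors $\tilde a$ that end in $h$. Use the second bound in (41), then Lemma 10 and (22). Since $(1+r)\omega(r)\le2$, their sum, apart from errors, is at most
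$$\beta\Lambda_*\,(4\beta\lambda)^m(C\beta^{k+3})^{m+1}(1+r)\,\omega^{*(m+1)}(r)\le C\beta^{k+4}\varrho^m\Lambda_*.$$

* In the remainder, which has $m_0$ factors $\tilde a$, bound $g$ by $\Lambda_*$. By Lemma 10 and (22), the remainder is at most $(1+T)\varrho^{m_0}\Lambda_*\le\varrho\Lambda_*$.

* By (22) and (33), all terms containing $\mathcal E$ or $\tilde{\mathcal E}$ add up to at most $\varepsilon e^{C\beta m_0}\Lambda_*\le\Lambda_*/\beta$.

Sum these bounds, insert them in (38), and use $c\le1$. This gives
$$\Lambda(t)\le C_1\sqrt\beta\,e^{-cS}\Lambda(t-S)+\frac C\beta\,\Lambda_*,$$
where $C_1$ depends only on $L$ and the constant in (21). For $A=C_1\sqrt\beta$ and large $\beta$, we have $C/\beta\le1/(16A)$. Thus (11) holds.

Lemma 4 gives $\Lambda(t)\le2Ae^{-ct/2}\Lambda(0)$. On the original time scale, the rate is $\beta c/2=\bar c$. None of the constants depends on $n$ or on $\gamma$. ∎
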